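# Optimal Cost Complexity of Proactive Learning via Hiring and Dismissing Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A proactive learner buys labels from $n$ oracles with known costs and unknown, instance-dependent bounded noise. Yang and Carbonell reduced this problem to realizable active learning. For an algorithm that requests $N$ labels, their reduction can cost $n$ times as much as using the best oracle alone. We show that the number of oracles need only enter additively. Let $H^*$ be the least ratio of an oracle's cost to its channel capacity. Without knowing $N$ or any noise rate, our learner spends $(1+\eta)H^*N\ln(N/\delta)+O_\eta\big(H^*(N+n\ln(1/\delta))\big)$, plus one doubly logarithmic term, for any $\eta>0$. The search term shrinks further when many oracles are good. Up to a constant factor, the bound is never worse than theirs, and it improves their $n$-threaded bound by a factor of order $\min\{n,N\}$. We prove matching worst-case lower bounds, including the leading constant at high confidence.

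**Keywords:** Proactive Learning, Sequential Testing, Cost Complexity

## 1 Introduction

### 1.1 Options Need Only Be Paid for Once

A learner that can consult crowd workers, students and specialists should do about as well as one that is told whom to consult. The obstacle is that prices are posted and reliabilities are not. Reliability also varies with the question. An annotator may be flawless on the easy examples that an active learner requests first, and nearly useless on the later ones. We therefore cannot rank the oracles once and then trust the ranking.

Proactive learning was introduced in [Donmez & Carbonell, 2008] and analyzed in the PAC framework in [Yang & Carbonell, 2009]. Let oracle $j$ have cost $c_j$, noise bound $\alpha_j$ and margin $\beta_j=1-2\alpha_j$. Yang and Carbonell answer each of the $N$ requests of a realizable active learner by sequential tests that spend equally on all oracles. Up to constants and further nonnegative terms, their main result (Theorem 3) bounds the cost by the smaller of

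$$
T_{\rm thr}=\min_j\frac{c_j}{\beta_j^2}\,nN\ln\frac{nN}{\beta_j\delta}
\qquad\text{and}\qquad
T_{\rm pool}=\frac{\bar c}{\bar\beta^2}\,N\ln\frac{N}{\bar\beta\delta}. \tag{1}
$$

Here $\bar c=n/\sum_jc_j^{-1}$, $\nu_j=\bar c/(nc_j)$ and $\bar\beta=\sum_j\nu_j\beta_j$. They leave open the analysis of a learner that carries information about the oracles from one request to the next.

We give such a learner. A special case of our main theorem is the cost complexity

$$
O\left(\min_j\frac{c_j}{\beta_j^2}\Big(N\ln\frac N\delta+n\ln\frac1\delta+\ln\ln\frac3{\beta_j}\Big)\right). \tag{2}
$$

The same learner also has cost complexity $O(T_{\rm pool})$. None of the three terms in (2) can be removed. Once $N\ge n$, the search for a good oracle costs no more, up to a constant, than the labels themselves.

The closest later work assumes that each source has a fixed answer distribution. For a single question, [Abraham et al., 2013] compete in expected cost with the best of several priced crowds, and they explicitly set aside learning across questions. For a single test with i.i.d. arms, [Sandoval et al., 2026] attain the optimal constant in the expected stopping time as the error level tends to zero. [Didwania et al., 2022] label many items by estimating the best worker class and then using it, which relies on each class having one confusion matrix for all items. These results do not cover an adaptive sequence of requests on which the reliabilities change. Other work on several labelers assumes a designated strong labeler [Zhang & Chaudhuri, 2015] or a fraction of perfect ones [Awasthi et al., 2017].

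We borrow several ideas. Denoising requests by repeated queries follows [Kääriäinen, 2006] and [Yang & Carbonell, 2009]. Measuring evidence by a gambler's wealth goes back to [Ville, 1939] and [Kelly, 1956], and [Sandoval et al., 2026] accumulate one wealth across sources. Abandoning a source when a random walk crosses a lower boundary is standard in the search for a biased coin [Chandrasekaran & Karp, 2014, Jamieson et al., 2016]. Our aggregation combines the division of effort in [Luby et al., 1993] with the lower-envelope rule for rent-or-buy problems [Irani et al., 2003]. What we add is an accounting scheme that charges failed oracles against delivered labels, however the noise changes, with almost no loss in the leading term.

Section 2 fixes the model. Section 3 gives a learner that is told what price to pay for information. Section 4 removes this knowledge and proves the main theorem. Section 5 proves the lower bounds, and Section 6 lists what remains open.

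## 2 Formal Setting of Proactive Learning

The target is $f^*\in\mathcal F$, with labels $\pm1$. A query to oracle $j$ costs a known amount $c_j>0$. Its answer $y\in\{\pm1\}$ at a point $x$ satisfies

$$
\mathbb E[\,y f^*(x)\mid\text{past}\,]\ge\beta_j>0, \tag{3}
$$

where $\beta_j$ is unknown. This includes the non-persistent bounded noise of [Yang & Carbonell, 2009]. It also lets the noise depend on the history.

Fix $\delta\le1/4$. We are given a realizable active learner **A**. When it receives true labels, then with probability at least $1-\delta/2$ it halts within $N=N(\epsilon,\delta/2)\ge1$ requests and outputs a classifier of error at most $\epsilon$. A proactive learner has *cost complexity* $T$ on an instance if, with probability at least $1-\delta$, it outputs such a classifier after spending at most $T$.

The capacity of a binary symmetric channel with margin $b$ is

$$
I(b)=\tfrac{1+b}2\ln(1+b)+\tfrac{1-b}2\ln(1-b).
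$$

It increases from $0$ to $\ln2$ on $[0,1]$, and $b^2/2\le I(b)\le b^2$. Define the *price of information* of oracle $j$, and the best price, by

$$
H_j=c_j/I(\beta_j)\le 2c_j/\beta_j^2,\qquad H^*=\min_jH_j .
$$

Our learners take a slack $\eta\in(0,1/4]$ and a distribution $\mu$ of full support on the oracles. Put

$$
D=\lceil\ln(8/\delta)\rceil,\quad K=4\eta^{-3},\quad L_i=D+\ln\tfrac2\eta+(1+\eta)\ln i,\quad \Lambda_i=\sum_{r\le i}(L_r+3K).
$$

Since $\sum_i i^{-1-\eta}\le2/\eta$, we have

$$
\sum_{i\ge1}e^{-L_i}\le\frac\delta8,\qquad \Lambda_N\le(1+\eta)N\ln\frac N\delta+4KN. \tag{4}
$$

We use two standard facts. *Ville's inequality* says that a nonnegative supermartingale started at $1$ ever reaches $r$ with probability at most $1/r$. *Hoeffding's lemma* says that if $X$ lies in an interval of length $R$, then $\mathbb Ee^{-\gamma X}\le\exp(-\gamma\mathbb EX+\gamma^2R^2/8)$.

## 3 Fixed-Price Proactive Learner

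A *thread* has a price $\theta\ge\min_jc_j/\ln2$. Oracle $j$ is *affordable* if $c_j\le\theta\ln2$, and in that case we define $b_j$ by $I(b_j)=c_j/\theta$. It is *good* if $H_j\le\theta$. A good oracle is affordable and has $\beta_j\ge b_j$. A thread starts with no oracle. It remembers its current oracle and that oracle's credit between calls.

```
BettingTest(x, τ)   (denoted as BT)
V[+1] ← 0,  V[−1] ← 0
repeat                                       (each pass is a round)
    if no oracle is employed
        hire j drawn from μ conditioned on being affordable
        credit ← 0
    for s = +1, −1                           (each pass is a run)
        z ← 0
        while z ≥ −1/η³
            query oracle j on x and get y
            g ← ln(1 + (1−η)·b_j·s·y)
            V[s] ← V[s] + g
            z ← z + g − (1−2η)·c_j/θ
            if V[s] ≥ τ:  credit ← credit + 1,  return s
    credit ← credit − 1                      (the round has failed)
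    if credit < 0, dismiss j
```

The variable $V[s]$ is the evidence for label $s$, and it survives a change of oracle. The *score* $z$ compares the evidence gained in a run with the money spent on it. An oracle is dismissed when its failed rounds outnumber the labels it has delivered since it was hired.

Let fProAL be the learner that answers the $i$th request $x_i$ of **A** by calling BT$(x_i,L_i)$ on a single thread. Write $\tilde\theta=\theta/(1-2\eta)$.

**Theorem 1.** *Let a thread be called on adaptively chosen points, with positive thresholds $\tau_1,\tau_2,\dots$*

*(a) Given the past, a call with threshold $\tau$ returns a wrong label with probability at most $e^{-\tau}$.*

*(b) Suppose the good oracles have $\mu$-mass at least $2^{-\ell}$, for an integer $\ell\ge0$. With probability at least $1-\delta/4$, the following holds for all $t$. Whenever the thread is about to make a query in its $t$th call, its total spending, including that query, is at most*

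$$
\tilde\theta\Big(\tau_1+3K2^\ell D+\sum_{r=2}^t(\tau_r+3K)\Big). \tag{5}
$$

*(c) Under the same assumption, fProAL has cost complexity $\tilde\theta(\Lambda_N+3K2^\ell D)$.*

*Proof.* We begin with correctness. In a run with $s=-f^*(x)$, condition (3) gives $\mathbb E[e^g\mid\text{past}]\le1$. Thus $\exp(V[-f^*(x)])$ is a supermartingale, and Ville's inequality gives (a).

The same argument applies to the sum $W$ of the gains $g$ over all wrong-label runs in all calls. Hence, with probability at least $1-e^{-D}$,

$$
W\le D\quad\text{at all times.} \tag{6}
$$

Next we bound the number of hires. Consider a run with $s=f^*(x)$ by a good oracle $j$, and write $b=b_j$. The function

$$
\lambda\mapsto\tfrac{1+b}2\ln(1+\lambda)+\tfrac{1-b}2\ln(1-\lambda)
$$

is concave, vanishes at $0$, and equals $I(b)$ at $b$. Since the answer has margin at least $b$, it follows that $\mathbb E[g\mid\text{past}]\ge(1-\eta)I(b)$. The score increment $X=g-(1-2\eta)I(b)$ therefore has conditional mean at least $\eta I(b)\ge\eta b^2/2$.

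The two possible values of $X$ differ by at most $b+(1-\eta)b/\eta=b/\eta$. Hoeffding's lemma gives

$$
\mathbb E[e^{-4\eta^3X}\mid\text{past}]\le\exp(-2\eta^4b^2+2\eta^4b^2)=1 .
$$

So the score of this run falls below $-\eta^{-3}$ with probability at most $e^{-4}<1/3$. A round fails only if its correct-label run ends in this way.

Consequently, while a good oracle is employed, $2^{-\text{credit}}$ is a supermartingale from round to round, because $\frac13\cdot2+\frac23\cdot\frac12=1$. (For this purpose, count a round that is never completed as a final success.) Dismissal requires this process to reach $2$, which has probability at most $1/2$.

Each hire is good with conditional probability at least $2^{-\ell}$. Each hire is therefore eventually dismissed with conditional probability at most $1-2^{-\ell-1}$. With probability at least $1-e^{-D}$, the total number of hires $h$ thus satisfies

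$$
h\le2^{\ell+1}D. \tag{7}
$$

Finally we bound the cost, assuming (6) and (7). This step is deterministic. Consider a moment just before a query in call $t$. There have been $t-1$ successful rounds. Each terminated employment had exactly one more failure than successes. The current employment has no more failures than successes, and one round in progress. So at most $2(t-1)+h$ rounds have begun.

Every score increment is at least $\ln\eta-1\ge-1/\eta$. Every run, finished or not, thus has score at least $-\eta^{-3}-\eta^{-1}\ge-K/2$. In call $r$, the evidence for the correct label never exceeds $\tau_r+1$. Summing the definition of the score over all queries so far gives

$$
\frac{\text{spending}}{\tilde\theta}=\sum g-\sum_{\text{runs}}z\le\sum_{r=1}^t(\tau_r+1)+D+K\big(2(t-1)+2^{\ell+1}D\big).
$$

The next query adds at most $1$ to the left side. Since $2+D\le KD$, we obtain (5). The failure probability is at most $2e^{-D}\le\delta/4$, which proves (b).

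For (c), parts (a) and (b) together with (4) show that, outside an event of probability $3\delta/8$, every call terminates, returns the true label and obeys (5). Adding the failure probability $\delta/2$ of **A** completes the proof. □

Suppose $\theta$ is given and at least $k$ oracles have $H_j\le\theta$. With uniform $\mu$ and $\eta=1/4$, Theorem 1 gives cost complexity

$$
O\Big(\theta\Big(N\ln\frac N\delta+\frac nk\ln\frac1\delta\Big)\Big). \tag{8}
$$

Section 5 shows that this is the minimax rate.

## 4 Aggregation of Fixed-Price Learners

No one price suits every instance. A low price may admit no good oracle, or so few that finding one is not worthwhile. A high price overpays on every label. We therefore keep many threads, each with its own account. A thread receives an initial endowment, is paid for every label it delivers, and is closed when it runs out of money.

Fix weights $w_0,w_1,\ldots\ge0$ with sum at most $1$, and set $w_*=1$ for an extra symbol $*$. For $a\ge0$ let $\theta_a=(1+\eta)^a\min_jc_j/\ln2$. Let $a_j$ be the least $a$ at which oracle $j$ is affordable, and define

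$$
\pi_a=\sum_j\frac{\mu_j}{3(1+|a-a_j|)^2},\qquad\lambda_a=D+1+\ln\frac1{\pi_a}.
$$

Note that $\sum_a\pi_a\le1$. At price $\theta_a$ we keep the following threads:

- a thread $(a,*)$ of *size* $\lambda_a$;
- a thread $(a,\ell)$ of size $2^\ell D$, for each $\ell$ with $w_\ell>0$ and $2^\ell D\ge\lambda_a$.

A thread $u$ has price $\theta_u$, size $m_u$, and the weight $w_u$ of its second coordinate. Its endowment and its index at request $i$ are

$$
B_u=4K\tilde\theta_um_u,\qquad\Phi_i(u)=\tilde\theta_u\Lambda_i+\frac{B_u}{\eta^3w_u}.
$$

Only finitely many threads have index below any given value. The minimum below therefore exists, and threads can be created when first needed.

```
Aggregated Proactive Learner   (denoted as aProAL)
Every thread u starts open, with balance B_u and threshold τ_u = m_u
for each request x_i of A,  i = 1, 2, ...
    repeat
        let u be an open thread minimizing Φ_i(u)
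        run BT(x_i, τ_u) on u, paying for queries from its balance
        if u cannot pay for its next query, abort the call and close u
    until a label y is returned
    add θ_u·(L_i + 3K)/(1−2η) to the balance of u
    τ_u ← L_i
    give y to A
output the classifier of A
```

The learner uses neither $N$ nor the margins.

**Theorem 2 (main theorem).** *There is an absolute constant $C$ with the following property. Let $S$ be any set of oracles, and let $\ell\ge0$ be an integer with $\mu(S)\ge2^{-\ell}$ and $w_\ell>0$. Put $\theta=\max_{j\in S}H_j$ and $c_S=\min_{j\in S}c_j$. Then aProAL has cost complexity*

$$
\theta\left[(1+21\eta)\,N\ln\frac N\delta+\frac C{\eta^7}\Big(N+\frac{2^\ell}{w_\ell}\ln\frac1\delta+\ln\ln\frac{3\theta}{c_S}\Big)\right]. \tag{9}
$$

*Proof.* We begin with correctness. The first call of a thread uses its size as the threshold. At price $\theta_a$, the sizes $2^\ell D$ in use are at least $\lambda_a$ and at least $D$ apart. By Theorem 1(a), the probability that some first call errs is at most

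$$
\sum_ae^{-\lambda_a}\Big(1+\frac1{1-e^{-D}}\Big)\le\sum_ae^{-D}\pi_a\le\frac\delta8 .
$$

Any other call uses threshold $L_i$, where $i$ is the last request its thread answered. Each $i$ gives rise to at most one such call. By (4), these calls err with total probability at most $\delta/8$.

Next we find a thread that is never closed. Let $a$ be least with $\theta_a\ge\theta$, so that $\theta_a\le(1+\eta)\theta$. Take $u^*=(a,\ell)$ if $2^\ell D\ge\lambda_a$, and $u^*=(a,*)$ otherwise. Every oracle in $S$ is good for $u^*$, and $m_{u^*}\ge2^\ell D$. By the start of its $t$th call, this thread has received

$$
\tilde\theta_a\Big(4Km_{u^*}+\sum_{r=2}^t(\tau_r+3K)\Big).
$$

Since $\tau_1=m_{u^*}$, this is at least (5). So $u^*$ is closed with probability at most $\delta/4$.

With probability at least $1-\delta$, then, no call errs, $u^*$ stays open, and the run of **A** on true labels succeeds. Assume this from now on, and put $\Phi=\Phi_N(u^*)$. A thread called at a request $i\le N$ has index at most $\Phi_i(u^*)\le\Phi$. There are finitely many such threads, each with finite funds, so each request is answered. Hence **A** halts successfully after some $N'\le N$ requests.

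We now compute the cost. It is at most the sum of all payments plus the endowments of the threads that were called.

*Payments.* Let $u_i$ be the thread that answers request $i$. For $i\ge2$, it was open when $u_{i-1}$ was selected for request $i-1$. Therefore

$$
\Phi_i(u_i)=\Phi_{i-1}(u_i)+\tilde\theta_{u_i}(L_i+3K)\ge\Phi_{i-1}(u_{i-1})+\tilde\theta_{u_i}(L_i+3K).
$$

The last term is the $i$th payment, and the first payment is at most $\Phi_1(u_1)$. By telescoping, the payments total at most $\Phi_{N'}(u_{N'})\le\Phi$.

*Endowments.* Every thread that was called has $B_u\le\eta^3w_u\Phi$. Group these threads by their second coordinate. In one group, of weight $w$, let $a'$ be the largest first coordinate.

The definition of $\pi$ gives $\pi_{a'-t}\ge\pi_{a'}/(1+t)^2$. Hence $\lambda_{a'-t}\le\lambda_{a'}+2t\le(1+t)\lambda_{a'}$. In every group other than $*$ the size is constant. In all cases, the endowment at $a'-t$ is at most $(1+t)(1+\eta)^{-t}$ times the endowment at $a'$. The group's endowments therefore total at most

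$$
\eta^3w\Phi\sum_{t\ge0}(1+t)(1+\eta)^{-t}=\eta^3w\Phi\,(1+1/\eta)^2\le2\eta w\Phi .
$$

The weights, including $w_*$, sum to at most $2$. The total cost is thus at most $(1+4\eta)\Phi$.

It remains to evaluate $\Phi$. By the choice of $u^*$,

$$
\Phi\le\frac{(1+\eta)\theta}{1-2\eta}\Big(\Lambda_N+16\eta^{-6}\max\{\lambda_a,\,2^\ell D/w_\ell\}\Big). \tag{10}
$$

For $j\in S$ we have $a\ge a_j$ and $(1+\eta)^{a-a_j}\le3\theta/c_S$. This gives $1+a-a_j\le(3/\eta)\ln(3\theta/c_S)$, and so

$$
\lambda_a\le D+1+\ln3+\ell\ln2+2\ln\frac3\eta+2\ln\ln\frac{3\theta}{c_S}.
$$

Substitute this and (4) into (10). The coefficient of $\theta N\ln(N/\delta)$ in the total cost is $(1+4\eta)(1+\eta)^2/(1-2\eta)$. This is convex on $[0,1/4]$, with endpoint values $1$ and $25/4$, so it is at most $1+21\eta$. The remaining terms are as in (9). □

One choice of parameters improves on both bounds in (1) at once. Let $\ell_0=\lceil\log_22n\rceil$, and take

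$$
\mu_j=\frac12\Big(\frac1n+\nu_j\Big),\qquad w_\ell=\frac1{4(\ell+1)^2}+\frac1{4(\ell_0-\ell+1)^2}\quad(0\le\ell\le\ell_0),
$$

with $w_\ell=0$ for $\ell>\ell_0$.

**Corollary.** *With these parameters, aProAL has cost complexity*

$$
\min_jH_j\Big[(1+21\eta)N\ln\frac N\delta+O_\eta\Big(N+n\ln\frac1\delta+\ln\ln\frac3{\beta_j}\Big)\Big]. \tag{11}
$$

*It also has cost complexity*

$$
O_\eta\Big(\frac{\bar c}{\bar\beta^2}\Big(N\ln\frac N\delta+\ln\ln\frac3{\bar\beta}\Big)\Big). \tag{12}
$$

*Proof.* For (11), take $S=\{j\}$ and $\ell=\ell_0$. Then $2^\ell/w_\ell\le16n$ and $\theta/c_S\le2/\beta_j^2$.

For (12), the AM–GM inequality gives $\nu_j\sqrt{c_j}=\sqrt{\bar c\,\nu_j/n}\le\mu_j\sqrt{\bar c}$. Also $\beta_j\le\sqrt{2c_j/H_j}$. With $R=\{j:\beta_j\ge\bar\beta/2\}$, we obtain

$$
\bar\beta/2\le\sum_{j\in R}\nu_j\beta_j\le\sum_{j\in R}\mu_j\sqrt{2\bar c/H_j}. \tag{13}
$$

Let $M=1000\,\bar c/\bar\beta^2$, and for $t\ge0$ let $S_t=\{j\in R:8^{-t-1}M<H_j\le8^{-t}M\}$. Suppose $\mu(S_t)<4^{-t}$ for every $t$. Counting also the oracles with $H_j>M$, the right side of (13) is then at most

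$$
\sqrt{2\bar c/M}\Big(1+\sum_{t\ge0}4^{-t}8^{(t+1)/2}\Big)\le11\sqrt{2\bar c/M}<\bar\beta/2,
$$

a contradiction. So $\mu(S_t)\ge4^{-t}$ for some $t$.

Apply Theorem 2 to this $S_t$ with $\ell=\min\{2t,\ell_0\}$. This is allowed because every nonempty set has mass at least $2^{-\ell_0}$. We have $\theta\le8^{-t}M$ and $2^\ell/w_\ell\le4^{t+1}(2t+1)^2$, so $\theta2^\ell/w_\ell=O(M)$. Finally, every $j\in S_t$ has $\theta/c_j\le8H_j/c_j\le64/\bar\beta^2$. □

At $\eta=1/4$, bound (11) gives (2), which is $O(T_{\rm thr}/\min\{n,N\})$, and bound (12) is $O(T_{\rm pool})$. As an example, take unit costs, one oracle of margin $1/2$, and all others of margin $1/n$. Both expressions in (1) are then $\Omega(nN\ln(N/\delta))$, whereas aProAL pays $O(N\ln(N/\delta)+n\ln(1/\delta))$.

## 5 Lower Bounds on Cost Complexity

Let the data be uniform on $N$ points, let $\mathcal F$ contain all labelings, and let $\epsilon<1/N$. The realizable label complexity is $N$, and success means recovering $f^*$ exactly. The bounds below hold for every learner on this problem, whether or not it is a reduction. They use only oracles with independent answers. Throughout this section $\delta\le1/64$.

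Call a learner *safe* if, on every instance, it outputs a wrong classifier with probability at most $\delta$. Both aProAL and the learners of [Yang & Carbonell, 2009] are safe.

The next theorem adapts classical arguments. Part (a) is a priced form of the $N\log N$ bound for reading noisy bits [Feige et al., 1994]. Parts (b) and (c) use change of measure as in [Chernoff, 1959]. Part (d) is a fixed-budget form of the bound of [Farrell, 1964].

**Theorem 3.**

*(a) Let each oracle $j$ have constant margin $\beta_j\le1/2$. If a learner has cost complexity $T$ for every target, then $T\ge\frac15H^*N\big((1-\delta)\ln(N/\delta)-\ln2\big)$.*

*(b) For any constant margins, a safe learner with cost complexity $T$ has $T\ge H^*N\big((1-\delta)\ln(1/\delta)-\ln2\big)$.*

*(c) Let $\theta\ge8\max_jc_j$. If a learner has cost complexity $T$ whenever at least $k$ oracles have $H_j\le\theta$, then $T\ge\frac14\theta\,\frac nk\ln(1/\delta)$.*

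*(d) Let $n=N=c_1=1$. If one learner has cost complexity $T(\beta)$ at every constant margin $\beta$, for both targets, then $T(\beta)\ge\ln\ln(1/\beta)/(4I(\beta))$ for arbitrarily small values of $\beta$.*

*Proof.* In (a)–(c), stop the learner before it exceeds the budget $T$, and let $G_f$ be the event that it has output $f$. The number of queries is now bounded, so probabilities are continuous in the margins. Guarantees that hold for all small positive margins therefore extend to margin zero.

By the chain rule, the divergence between two laws of the transcript is the expected sum of the divergences of the individual answers. We also use the data-processing bound

$$
\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2\quad\text{for every event }E. \tag{14}
$$

(a) Let $P_f$ be the law under target $f$, and let $f^i$ be $f$ with label $i$ flipped. Then

$$
\sum_f\sum_iP_{f^i}(G_f)=\sum_f\sum_iP_f(G_{f^i})\le2^N\delta .
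$$

So some $f$ has $\sum_iP_{f^i}(G_f)\le\delta$. A query to oracle $j$ at point $i$ contributes $\beta_j\ln\frac{1+\beta_j}{1-\beta_j}\le5I(\beta_j)\le5c_j/H^*$ to $\mathrm{KL}(P_f\|P_{f^i})$, and queries at other points contribute nothing. By (14) and Jensen's inequality,

$$
5T/H^*\ge\sum_i\mathrm{KL}(P_f\|P_{f^i})\ge N\big((1-\delta)\ln(N/\delta)-\ln2\big).
$$

(b) Let $f$ be the target. Let $Q_i$ agree with $P_f$, except that all answers at point $i$ are fair coins. This is a limit of instances with target $f^i$, so safety gives $Q_i(G_f)\le\delta$. A query to oracle $j$ at point $i$ contributes $I(\beta_j)\le c_j/H^*$ to $\mathrm{KL}(P_f\|Q_i)$. Apply (14) and sum over $i$.

(c) Let $P_0$ be the law when all answers are fair coins. Choose $f$ with $P_0(G_f)\le1/2$. Choose a set $S$ of $k$ oracles on which the expected spending under $P_0$ is at most $kT/n$.

Let $Q$ have target $f$, margin $b_j=I^{-1}(c_j/\theta)\le1/2$ for $j\in S$, and margin zero elsewhere. Then $Q(G_f^c)\le\delta$. A query to $j\in S$ contributes $-\frac12\ln(1-b_j^2)\le\frac23b_j^2\le\frac43c_j/\theta$ to the divergence. Hence

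$$
\frac{4kT}{3n\theta}\ge\mathrm{KL}(P_0\|Q)\ge\frac12\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta .
$$

(d) Suppose the claim fails for all small $\beta$. Put $\beta_s=e^{-s^2}$ and $T_s=(\ln s)/(2I(\beta_s))$, so that $T(\beta_s)\le T_s$ for large integers $s$. Let $E_s$ be the event that the learner outputs $+1$ after more than $T_{s-1}$ and at most $T_s$ queries.

At margin $\beta_s$, the laws of the first $\lfloor T_{s-1}\rfloor$ answers under the two targets have divergence $O(T_{s-1}\beta_s^2)=o(1)$. So under target $+1$, the learner outputs $+1$ within $T_{s-1}$ queries with probability at most $\delta+o(1)$. Thus $E_s$ has probability at least $1/2$ under this target, for large $s$.

The divergence from fair coins over $T_s$ queries is at most $(\ln s)/2$. By (14), $P_0(E_s)\ge1/(4s)$ for all large $s$. These events are disjoint and the harmonic series diverges, a contradiction. □

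Parts (a) and (c) show that (8) is the minimax rate for every $N$, $n$ and $k$, and every cost vector with $\max_jc_j\le\theta/8$. Part (b) settles the leading constant. Fix the oracles and let $N\to\infty$ with $\ln N=o(\ln(1/\delta))$. Since $\eta$ in (11) is arbitrary, the optimal cost complexity of a safe learner is $(1+o(1))H^*N\ln(1/\delta)$.

It remains to justify the weights in (9). When the learner must be ready for several different fractions of good oracles, the search costs add up.

**Theorem 4.** *Let all costs be $1$. Let $\mathcal L$ be a set of integers $\ell$ with $4\le2^\ell\le n/(4\ln(1/\delta))$, and let $b_\ell\in(0,1/2]$ for $\ell\in\mathcal L$. Suppose a learner has cost complexity $T$ whenever, for some $\ell\in\mathcal L$, at least $n2^{-\ell}$ oracles have margin at least $b_\ell$. Then*

$$
T\ge\frac{\ln(1/\delta)}{15000}\sum_{\ell\in\mathcal L}\frac{2^\ell}{b_\ell^2}.
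$$

*Proof.* Truncate the learner, and take $P_0$ and $f$, as in Theorem 3(c). All expectations are under $P_0$. Let $t_j$ be the number of queries to oracle $j$, and let $\sigma_j$ be the running sum of its signed answers $yf(x)$. Put $U_j=t_j+\max\sigma_j^2$, with the maximum taken over time. Doob's $L^2$ inequality gives $\mathbb E\max\sigma_j^2\le4\mathbb Et_j$, so $\sum_j\mathbb EU_j\le5T$.

Fix $\ell$, and write $b=b_\ell$ and $p=2^{1-\ell}\le1/2$. Let $Q$ have target $f$, and let each oracle independently have margin $b$ with probability $p$ and margin zero otherwise. By the Chernoff bound, fewer than $np/2$ oracles have margin $b$ with probability at most $e^{-np/8}\le\delta$. Thus $Q(G_f^c)\le2\delta$, and (14) gives

$$
\tfrac14\ln(1/\delta)\le\mathrm{KL}(P_0\|Q)=-\sum_j\mathbb E\ln(1-p+pZ_j),
$$

where $Z_j$ is the product of $1+b\,yf(x)$ over the answers of oracle $j$.

Let $Z_j'$ be this martingale stopped when it first leaves $(1/2,2)$. Then $Z_j'\le3$, $\mathbb EZ_j'=1$ and $\mathbb E(Z_j'-1)^2\le4b^2\mathbb Et_j$. Since $-\ln(1+v)\le-v+v^2$ for $v\ge-1/2$,

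$$
-\mathbb E\ln(1-p+pZ_j')\le4p^2b^2\,\mathbb Et_j .
$$

Replacing $Z_j'$ by $Z_j$ matters only if the product leaves the interval. In that case the logarithm decreases by at most $\ln(1+3p/(1-p))\le6p$.

After $r$ answers, the logarithm of the product is $\sigma_j\operatorname{artanh}b+\frac r2\ln(1-b^2)$. Its absolute value is at most $1.1\,b\sqrt{U_j}+\frac23b^2U_j$, which is below $\ln2$ when $b^2U_j<1/5$. So leaving the interval requires $\xi_\ell\le5U_j$, where $\xi_\ell=b_\ell^{-2}$. Combining these bounds and multiplying by $2^\ell\xi_\ell$ gives

$$
\tfrac14\,2^\ell\xi_\ell\ln(1/\delta)\le16\cdot2^{-\ell}T+12\sum_j\mathbb E\big[\xi_\ell\mathbf 1\{\xi_\ell\le5U_j\}\big]. \tag{15}
$$

Among the indices whose $\xi_\ell$ lie in the same interval $[2^r,2^{r+1})$, keep only the largest $\ell$. This retains at least a quarter of $\sum_\ell2^\ell\xi_\ell$. Over the retained indices, $\sum_\ell\xi_\ell\mathbf 1\{\xi_\ell\le v\}\le3v$ for all $v\ge0$. Summing (15) over them gives

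$$
\tfrac1{16}\ln(1/\delta)\sum_{\ell\in\mathcal L}2^\ell\xi_\ell\le8T+180\sum_j\mathbb EU_j\le908\,T. \qquad\square
$$

With uniform $\mu$ and $w_\ell$ proportional to $2^\ell/b_\ell^2$ on $\mathcal L$, the search term in (9) matches this bound up to a constant.

## 6 Future Directions

Our lower bounds show that Theorem 2 is optimal as a guarantee in terms of the realizable label complexity $N$. They do not say that it is optimal for every hypothesis class. For thresholds, noisy binary search avoids the factor $\ln N$ by backtracking [Feige et al., 1994]. It would be useful to combine our accounting with learners that tolerate a few wrong labels.

We have determined the leading constant only when $\ln N=o(\ln(1/\delta))$. Outside this regime, our bounds on the leading term agree up to a constant when the margins are at most $1/2$. Nearly noiseless oracles may allow a smaller coefficient of $N\ln N$.

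Finally, $H_j$ measures an oracle at its least reliable point. When different oracles are expert on different parts of the data space, a stronger benchmark would assign each region to its own oracle. The cost of learning such an assignment remains open.
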